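\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\mom}{\mathsf{Mom}}
\newcommand{\Exc}{\mathsf{Exc}}
\newcommand{\hn}[1]{\|#1\|_{\cH}}
\newcommand{\hp}[2]{\langle #1,#2\rangle_{\cH}}
\renewcommand{\hat}{\widehat}
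\renewcommand{\tilde}{\widetilde}

\title{Client Drift under Label Skew:\\ From Stationary Points to Stationary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging (FedAvg) is commonly evaluated under label skew, where
clients hold the same classes in different proportions. The clients then have
different regression functions, their local models drift apart, and the
averaged model is biased. General convergence bounds control this bias only
by shrinking the local progress per round, which gives up the communication
that local steps were meant to save.

We show that in the non-parametric setting the drift can be undone after
training. At a test point, average the predictions of the local models
separately for each class that they were about to train on. This gives a
square matrix, and we estimate the Bayes posterior by its stationary
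distribution. For the cross-entropy loss with a universal kernel, the
estimator is consistent for all data distributions, all label skews and every
number $s$ of local steps. For the square loss with smooth likelihood ratios
and connected label skew, its squared error after $T$ rounds is $O(1/(sT))$,
with no heterogeneity floor and no factor growing with $s$. Over Sobolev
classes it attains the centralized minimax rate, while the number of rounds
falls in proportion to $s$ all the way down to one. With two classes no
correction is needed: the averaged model of plain FedAvg is inconsistent for
the posterior, yet it is a minimax-optimal classifier for the balanced error.
With three classes it can converge to the wrong classifier.
\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, a server trains a model on data that stay with the
clients. In each round of FedAvg \cite{mcmahan}, the participating clients
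take $s$ gradient steps of size $\eta$ from the server model, and the server
averages the results. When the clients' data differ, the limit is in general
not a stationary point of the global objective \cite{pathak,charles}.

Su, Xu and Yang \cite{sxy} discovered that this failure need not have a
statistical cost. For kernel least squares with $N$ samples, they bound the
prediction error relative to a function $f$, after $T$ rounds and before an
early stopping time, by a constant times
\begin{equation}\label{eq:sxy}
\kappa\,\frac{1+\hn{f}^2}{\eta sT}+\kappa\,\frac{\|\Delta_f\|^2}{N}.
\end{equation}
Here $\Delta_f$ collects the differences between $f$ and the clients' own
regression functions, and $\kappa$ grows linearly in $\eta s$. If the clients
share one regression function and $\eta s=O(1)$, this matches centralized
gradient descent.

The usual benchmarks lie outside that case. They give each client a few
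classes \cite{mcmahan}, or draw its class proportions from a Dirichlet
distribution \cite{hsu}. Under such \emph{label skew} the regression functions
differ wherever the classes overlap, so the second term of \eqref{eq:sxy} does
not vanish. The bias is real, as Section~\ref{sec:avg} confirms.
\emph{Does client drift destroy information about the Bayes rule, or only
store it in another form? If the information survives, can it be extracted at
the optimal statistical rate while many local steps save communication?}

\paragraph*{Contributions}
We study FedAvg with a stream of clients, each of which makes one pass over
its own $s$ samples. Training is left unchanged. For a test point $x$, let
column $c$ of a matrix $\hat F(x)$ be the average prediction at $x$ of all
local models that were about to process a sample of class $c$. Our starting
point, in Section~\ref{sec:dynamics}, is an identity which says that the Bayes
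posterior $\rho$ satisfies
\begin{equation}\label{eq:informal}
\hat F(x)\rho(x)\approx\rho(x).
\end{equation}
Tested against the kernel, the error in \eqref{eq:informal} consists of a
telescoping term and a martingale. The drift contributes no term of its own,
although it distorts each column of $\hat F$. We therefore output the
stationary distribution of $\hat F(x)$.

In Section~\ref{sec:ce} we treat the cross-entropy loss.
Theorem~\ref{thm:ce} shows that this estimator is consistent for every fixed
$s$ and $\eta\le1$, with no assumption on the class distributions or on the
skew. Clients may hold a single class each. By relabeling, the result extends
to arbitrary heterogeneity among finitely many client types
(Corollary~\ref{cor:general}).

In Section~\ref{sec:sq} we treat the square loss. When the likelihood ratios
are smooth and the classes are connected through the clients,
Theorems~\ref{thm:residual} and~\ref{thm:rate} give the error
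$O(1/(\eta sT))$ for arbitrarily large $\eta s$. This has the form of
\eqref{eq:sxy} with both $\kappa$ and $\Delta_f$ removed. Over Sobolev classes,
squared error $O(\varepsilon)$ is reached with the minimax number of samples in
$\lceil1/(s\varepsilon)\rceil$ rounds, for every $s\le1/\varepsilon$
(Corollary~\ref{cor:minimax}). The main step is a bound on the biased fixed
point of FedAvg that is uniform in $s$.

In Section~\ref{sec:avg} we return to the uncorrected algorithm. With two
classes, \eqref{eq:informal} forces the drift to rescale the posterior around
the class prior, which leaves the balanced decision boundary in place. Plain
FedAvg is thus an optimal classifier with the same speedup in $s$
(Theorem~\ref{thm:binary}), although its regression error stays bounded away
from zero. Example~\ref{ex:three} shows that this fails for three classes.

\subsection{Related work}

\paragraph*{Convergence and bias of FedAvg}
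For convex objectives whose gradients at the optimum disagree by $\zeta_*$,
the tight rate of FedAvg contains a term of order $(\zeta_*/T)^{2/3}$ that does
not improve with $s$ \cite{koloskova,glasgow,patel24}. The recent upper and
lower bounds under Hessian similarity \cite{patel26} also keep a term in
$\zeta_*$ that does not improve with $s$. Under label skew $\zeta_*$ is
typically a positive constant. For quadratics, \cite{charles,mwang} quantify
the bias that must be paid for faster convergence, and \cite{jwang} proposes
that the average drift at the optimum is small in practice. We allow a large
bias. Our results are compatible with the lower bounds because we use the
structure of label skew, and because we either output something other than an
average of iterates or measure classification error.

\paragraph*{Correcting the drift}
Control variates \cite{scaffold,mime} and logit calibration \cite{fedlc} change
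the local updates or the local loss. Richardson--Romberg extrapolation
\cite{mangold} combines runs with different step sizes to cancel the leading
term of the bias. Our estimator uses one unmodified run and involves no
expansion in the step size.

\paragraph*{Ideas that we build on}
The closest idea is due to Babichev and Bach \cite{babichev}. For
constant-step SGD on i.i.d.\ data with a universal kernel, they argue from the
stationarity equation that averaged \emph{predictions} converge to the Bayes
posterior. Under label skew that average is biased, because the local model is
correlated with the next label. Equation \eqref{eq:informal} is what replaces
their conclusion. Stationary distributions are used to combine pairwise
classifiers \cite{wlw} and pairwise comparisons \cite{rank}. Those methods
rely on accurate pairwise probabilities, whereas our local models need not be
consistent for the local posteriors. Confusion matrices are used under label
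shift to estimate class priors \cite{lipton}. Our second-moment calculations
are in the style of the analysis of least-squares SGD \cite{dieuleveut}, and
Appendix~\ref{app:ce} uses the classical approximate fixed points of
nonexpansive maps \cite{browder}.

\section{Problem Formulation}\label{sec:problem}

\paragraph{System model.}
There are $T$ rounds. In each round the server contacts $M$ new clients, each
holding $s$ samples. The total sample size is $N=MsT$. Clients keep no state,
and $s$ may be far too small for a client to learn on its own.

\paragraph{Data heterogeneity.}
There are $C\ge2$ classes. Class $c$ has covariate distribution $P_c$ on a
compact metric space $\cX$. Let $\Delta\subset\R^C$ be the probability simplex,
with vertices $e_1,\dots,e_C$ and center $u=\one/C$. Independently of the
others, each client draws class proportions $v$ from an arbitrary distribution
$\cQ$ on $\Delta$. Given $v$, its samples are i.i.d., with $y\sim v$ and
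$x\sim P_y$. We assume that $\pi=\E v$ has positive entries. Put
\[
P_v=\sum_cv_cP_c,\qquad P=P_\pi,\qquad a_c=\frac{dP_c}{dP},\qquad
a_v=\sum_cv_ca_c,\qquad \rho_v=\Big(\frac{v_ca_c}{a_v}\Big)_{c\le C},
\]
with versions chosen so that $a_\pi\equiv1$. Thus $\rho_v$ is the regression
function of a client with proportions $v$, and $\rho=\rho_\pi$ is the Bayes
posterior of the population.

We call $\cQ$ \emph{connected} if the graph joining classes $c,c'$ whenever
$\E[v_cv_{c'}]>0$ is connected. Every Dirichlet distribution is connected, as
is the split that gives each client two random classes.

\paragraph{Non-parametric model.}
Let $k$ be a continuous positive semidefinite kernel on $\cX$ with
$k(x,x)\le1$, let $\cH$ be its reproducing kernel Hilbert space, and write
$k_x=k(\cdot,x)$. A model is an element $f\in\cH^C$, with
$\hn f^2=\sum_c\hn{f_c}^2$. Bounded subsets of $\cH^C$ are precompact in the
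supremum norm, by the Arzel\`a--Ascoli theorem. Define
\[
\Sigma_v=\int k_x\otimes k_x\,dP_v(x),\qquad \Sigma=\Sigma_\pi,\qquad
\cN(\lambda)=\sum_{\ell\ge1}\min\{1,\mu_\ell/\lambda\},
\]
where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $\Sigma$.

Our running example is the \emph{Sobolev setting}. There $\cX=[0,1]^d$, and
$\cH$ is the Sobolev space of order $\alpha>d/2$ with an equivalent norm, as
for Mat\'ern and Laplace kernels. Each $P_c$ has a density $p_c$ with
$1/L\le p_c\le L$ and $\hn{p_c/p_1}\le L$. We use three standard facts in this
setting. First, $\cN(\lambda)=O(\lambda^{-d/(2\alpha)})$ \cite{edmunds}.
Second, pointwise multiplication is a bounded bilinear map on $\cH$. Third,
for smooth $\Psi:\R^m\to\R$ and $f\in\cH^m$, Moser's inequality
\cite[Chapter~13]{taylor} gives
\begin{equation}\label{eq:moser}
\hn{\Psi(f)}\le K(1+\hn f),
\end{equation}
where $K$ depends only on $k$, $m$, a bound on $\|f\|_\infty$, and local bounds
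on finitely many derivatives of $\Psi$.

\paragraph{Additional notation.}
We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms on
$\R^C$, and $\|\cdot\|_2$ for the norm of $L^2(P;\R^C)$. Note that
$|f(x)|\le\hn f$. For $z\in\R^C$, $k_xz$ denotes $(z_ck_x)_c\in\cH^C$. Operators
on $\cH$ act on $\cH^C$ coordinatewise. Column $c$ of a matrix $F$ is $F_c$.
The symbol $\E_v$ integrates over $v\sim\cQ$ alone. The value of a constant
$K$ may change from line to line.

\section{FedAvg and the Stationary Estimator}\label{sec:alg}

\paragraph{FedAvg}
A model $f$ predicts $\psi(f(x))$ at $x$, where
\[
\psi(z)=\begin{cases}
(e^{z_c}/\sum_{c'}e^{z_{c'}})_{c\le C}&\text{for the cross-entropy loss},\\
z+u&\text{for the square loss}.
\end{cases}
\]
The server starts from $f_0=0$. In round $t$, a client with samples
$(x_j,y_j)_{0\le j<s}$ sets $z_0=f_{t-1}$ and runs
\begin{equation}\label{eq:local}
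z_{j+1}=z_j-\eta\,k_{x_j}\big(\psi(z_j(x_j))-e_{y_j}\big).
\end{equation}
Then $f_t$ is the average of the $M$ returned models $z_s$. For both losses,
every prediction along the run has coordinates summing to one. We abbreviate
\[
\tau=\eta s,\qquad\lambda=\frac1{\eta sT}.
\]

\paragraph{The stationary estimator}
Number all local steps $n=1,\dots,N$, round by round and client by client. Let
$(X_n,Y_n)$ be the sample used in step $n$. Let $q_n:\cX\to\R^C$ be the
prediction function of the local model just \emph{before} that step. Set
\[
\hat\pi=\frac1N\sum_ne_{Y_n},\qquad
\hat S_c=\frac1N\sum_{n:\,Y_n=c}q_n,\qquad
\hat F_c=\hat S_c/\hat\pi_c,
\]
with $\hat F_c=u$ if $\hat\pi_c=0$. Since clients are independent,
$\E|\hat\pi-\pi|^2\le1/(MT)$.

\begin{definition}[Stationary estimator]
For $x\in\cX$, let $\hat\rho(x)$ minimize $|\hat F(x)p-p|$ over $p\in\Delta$.
Ties are broken by least norm.
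\end{definition}

For the cross-entropy loss, $\hat F(x)$ is a positive column-stochastic matrix,
and $\hat\rho(x)$ is its unique stationary distribution. Evaluating it requires
keeping the local iterates, as does the prediction averaging of
\cite{babichev}. For the square loss, $\psi$ is affine. Each client then
uploads only its class counts and one sum of iterates for each class that it
holds, and the server stores $C$ running sums. No extra round is used.

\section{Dynamics of the Local Predictions}\label{sec:dynamics}

The function $\rho_{\hat\pi}$ is the Bayes posterior for the class frequencies
of the pooled data. We measure how far it is from stationarity by
\[
r=\frac1N\sum_na_{Y_n}\,(q_n-e_{Y_n}).
\]

\begin{proposition}\label{prop:identity}
For both losses, all $\cQ$ and all $\eta,s,M,T$,
\begin{equation}\label{eq:identity}
r=a_{\hat\pi}\,(\hat F-I)\rho_{\hat\pi}
\qquad\text{and}\qquad
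\int k_x\,r(x)\,dP(x)=-\lambda f_T-\frac1N\sum_n\chi_n,
\end{equation}
where
$\chi_n=k_{X_n}(q_n(X_n)-e_{Y_n})-\int k_x(q_n(x)-e_{Y_n})\,dP_{Y_n}(x)$
is a martingale difference sequence.
\end{proposition}

\begin{proof}
Grouping the steps by label gives $r=\sum_c\hat\pi_ca_c(\hat F_c-e_c)$, which
is the first identity. Summing \eqref{eq:local} over all steps gives
$f_T=-\frac\eta M\sum_nk_{X_n}(q_n(X_n)-e_{Y_n})$. Since $M/(\eta N)=\lambda$,
the second identity follows. Finally, condition on the earlier samples, on the
proportions of the current and earlier clients, and on $Y_n$. Then $q_n$ is
fixed and $X_n\sim P_{Y_n}$, so $\chi_n$ has mean zero.
\end{proof}

To pass from $r$ to estimation error, define the \emph{gap} of a matrix $F$ by
\[
\gamma(F)=\min\{|(I-F)z|:\ \one^\top z=0,\ |z|=1\}.
\]
It is $1$-Lipschitz in the operator norm. By the definition of $\hat\rho$ and
the triangle inequality,
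\begin{equation}\label{eq:gap}
a_{\hat\pi}\,\gamma(\hat F)\,|\hat\rho-\rho_{\hat\pi}|\le2|r|
\qquad\text{pointwise on }\cX.
\end{equation}
Two tasks remain. Proposition~\ref{prop:identity} controls $r$ only after
smoothing by the kernel, and we need control in $L^2(P)$. We also need the gap
to stay away from zero.

\section{Convergence Results}\label{sec:results}

\subsection{Consistency under the cross-entropy loss}\label{sec:ce}

\begin{theorem}[Universal consistency]\label{thm:ce}
Use the cross-entropy loss with $\eta\le1$, and suppose that $\cH$ is dense in
$L^2(P)$. There is a function $\omega$, depending only on
$k,P_1,\dots,P_C,\pi$ and $\tau$, with $\omega(\lambda)\to0$ as $\lambda\to0$,
such that
\[
\E\|\hat\rho-\rho\|_2^2\le Ke^{4\tau}\Big(\omega(\lambda)+\frac{1+\tau}M\Big),
\]
where $K$ depends only on $\pi$. In particular, for any fixed $s$ and $\eta$,
the error tends to zero as $M,T\to\infty$.

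In the Sobolev setting, $\omega(\lambda)\le K'\lambda$ with $K'$ depending only
on $k,L,\pi,\tau$. The error is then $O(1/T+1/M)$.
\end{theorem}

The density condition holds for every $P$ when the kernel is universal, for
instance Gaussian or Laplace. The first part requires no smoothness of $\rho$,
no connectedness, and no relation between $M$ and $T$. The step size is fixed,
so the drift does not fade as the data accumulate.

\begin{corollary}[Arbitrary heterogeneity]\label{cor:general}
Suppose that each client independently draws one of finitely many types, knows
its type $i$, and samples from an arbitrary law $\mathsf P_i$ of $(x,y)$. Run
FedAvg with a universal kernel, the cross-entropy loss and fixed $s$ and
$\eta\le1$, using the pairs $(i,y)$ of positive probability as classes. Then
$\sum_i\hat\rho_{(i,y)}$ converges in mean square, as $M,T\to\infty$, to the
posterior probability of $y$ under the population mixture.
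\end{corollary}

\begin{proof}
Let $P_{(i,y)}$ be the law of $x$ given $y$ under $\mathsf P_i$. The relabeled
problem is an instance of label skew, so Theorem~\ref{thm:ce} applies.
\end{proof}

\subsection{Optimal rates and linear speedup under the square loss}\label{sec:sq}

For the square loss we obtain bounds that are uniform in $s$. We assume that
the likelihood ratios between classes are smooth. The assumption does not
restrict how $\cQ$ is spread over the simplex.

\begin{assumption}\label{ass}
$P$ has full support, and for some $b\ge1$, all $c$, all $v\in\Delta$ and all
$f\in\cH$,
\[
1/b\le a_c\le b,\qquad\hn{1}\le b,\qquad\hn{a_cf}\le b\hn f,\qquad
\hn{\rho_v-u}\le b.
\]
\end{assumption}

\begin{theorem}[Stationarity up to the centralized error]\label{thm:residual}
Use the square loss under Assumption~\ref{ass}. Let $\eta\le1/2$ and
$M\ge20\,\cN(\lambda)$. Then, for every $\cQ$, $s$ and $T$,
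\[
\E\|r\|_2^2\le\frac K{\eta sT}
\qquad\text{and}\qquad
\E\int\gamma(\hat F(x))^2\,|\hat\rho(x)-\rho_{\hat\pi}(x)|^2\,dP(x)
\le\frac K{\eta sT},
\]
where $K$ depends only on $b$ and $C$.
\end{theorem}

The condition on $M$ is an early stopping rule. For a constant step size, it
says that the variance $\cN(\lambda)/N$ is at most of the order of the squared
bias $\lambda$. The server can compute $\gamma(\hat F(x))$, so it can see where
the second bound is informative. The next theorem gives two regimes in which
it is informative everywhere.

\begin{theorem}[Linear speedup in the local steps]\label{thm:rate}
In the setting of Theorem~\ref{thm:residual}, let $\delta\in(0,1)$. There are
positive constants $\tau_-,\tau_+,m_0,K$, depending only on
$\delta,b,\cQ,k,P$, with the following property. Suppose that $MT\ge m_0$ and
that
\[
\text{\rm(a)}\ \ \eta s\le\tau_-,\qquad\text{or}\qquad
\text{\rm(b)}\ \ \eta s\ge\tau_+\ \text{ and $\cQ$ is connected}.
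\]
Then, with probability at least $1-\delta$,
\[
\|\hat\rho-\rho_{\hat\pi}\|_2^2\le\frac K{\eta sT}.
\]
\end{theorem}

\begin{itemize}
\item Regime (b) puts no upper limit on $\eta s$. There $\hat F(x)$ is close to
the matrix with columns
\begin{equation}\label{eq:gibbs}
F^*_c(x)=\E_v[v_c\,\rho_v(x)]/\pi_c,
\end{equation}
which describes the Gibbs sampler that moves from a class to a client and back
to a class. We use this only to bound the gap. Our bound on the squared
distance from $\hat F$ to $F^*$ contains a term $1/(\eta s)$ that does not
improve with $T$. The extra factor $1/T$ comes from the cancellation in
Proposition~\ref{prop:identity}.
\item The targets $\rho_{\hat\pi}$ and $\rho$ differ only through the class
prior. Since $v\mapsto\rho_v(x)$ is Lipschitz,
$\E\|\rho_{\hat\pi}-\rho\|_2^2=O(1/(MT))$, which is the cost of learning $\pi$
from $MT$ clients. If $\pi$ is known, multiplying $\hat\rho_c$ by
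$\pi_c/\hat\pi_c$ and renormalizing avoids this cost.
\end{itemize}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Use the square loss in the Sobolev setting with connected $\cQ$. Let
$\varepsilon,\delta\in(0,1)$ and $1\le s\le1/\varepsilon$. There are a step
size $\eta\asymp1$ and a number $M=O(\varepsilon^{-d/(2\alpha)})$ such that,
after
\[
T=\Big\lceil\frac1{s\varepsilon}\Big\rceil
\]
rounds, with probability at least $1-\delta$,
\[
\|\hat\rho-\rho_{\hat\pi}\|_2^2=O(\varepsilon)
=O\big(N^{-2\alpha/(2\alpha+d)}\big).
\]
The constants depend only on $k,L,\cQ,\delta$.
\end{corollary}

This is the minimax rate for a single machine holding $N$ i.i.d.\ samples
\cite{yang}. By comparison, the first term of \eqref{eq:sxy} is of order $1/T$
however large $s$ is, so that bound asks for order $1/\varepsilon$ rounds even
when $\Delta_f=0$.

\begin{remark}[One class per client]
Connectedness can be enforced by the device of noise-contrastive estimation
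\cite{nce}. Let each client replace each of its samples, with probability
$1/2$, by a uniform point of $[0,1]^d$ carrying a new label. Its proportions
become $(\frac12,\frac12v)$, and the new class is joined to all others. If the
densities $p_c$ themselves lie in $\cH$, Corollary~\ref{cor:minimax} then
applies to \emph{every} $\cQ$. The posterior of the original classes is
recovered by dropping the new coordinate and renormalizing.
\end{remark}

\subsection{Characterization of the uncorrected model}\label{sec:avg}

Let $\bar q=\frac1N\sum_nq_n=\hat F\hat\pi$. For the square loss, this is the
prediction of the average of all local iterates, which is the standard output
in analyses of FedAvg.

Let $C=2$ and $\theta=\hat F_{12}+\hat F_{21}$. The columns of $\hat F$ sum to
one, so $I-\hat F$ multiplies the vector $(1,-1)$ by $\theta$. Hence, for every
$p\in\Delta$,
\begin{equation}\label{eq:binary}
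\bar q-\hat\pi=\theta\,(p-\hat\pi)+(\hat F-I)p.
\end{equation}
If $p$ is stationary, the drift only rescales $p-\hat\pi$ by $\theta(x)$.
Consider the classifier $\hat\varphi$ that predicts class $1$ if and only if
$\bar q_1(x)>\hat\pi_1$. Its balanced error is
$\frac12P_1(\hat\varphi\ne1)+\frac12P_2(\hat\varphi\ne2)$, which is the
ordinary error when $\pi=(\frac12,\frac12)$. Let $\Exc(\hat\varphi)$ be the
excess of this error over the smallest possible value.

\begin{theorem}[Two classes need no correction]\label{thm:binary}
Let $C=2$.
\begin{enumerate}
\item[\rm(i)] In the setting of Theorem~\ref{thm:ce}, with $s$ and $\eta$
fixed, $\E\,\Exc(\hat\varphi)\to0$ as $M,T\to\infty$.
\item[\rm(ii)] In the setting of Theorem~\ref{thm:rate},
$\Exc(\hat\varphi)\le K/\sqrt{\eta sT}$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

With the parameters of Corollary~\ref{cor:minimax}, part (ii) gives
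$O(N^{-\alpha/(2\alpha+d)})$. This is the minimax rate for classification
without a margin condition \cite{yang}. It holds even though $\bar q$
approaches the wrong function.

\begin{proposition}\label{prop:limit}
In the setting of Theorem~\ref{thm:residual},
$\|\bar q-\E_v\rho_v\|_\infty\to0$ in probability as $\eta s\to\infty$ and
$MT\to\infty$.
\end{proposition}

For $C=2$, the map $v_1\mapsto\rho_{v,1}(x)$ is strictly convex or strictly
concave wherever $a_1(x)\ne a_2(x)$. Thus $\E_v\rho_v\ne\rho$ unless $P_1=P_2$
or there is no skew. With three classes the decisions are affected too.

\begin{example}[Three classes]\label{ex:three}
Let $v$ equal $(\frac23,\frac13,0)$ or $(0,\frac13,\frac23)$ with equal
probability, so that $\pi$ is uniform and $\cQ$ is connected. Take smooth
positive densities with $p_1:p_2:p_3=8:4:1$ on an open set. On that set,
\[
\rho=\tfrac1{13}(8,4,1),\qquad
\E_v\rho_v=\tfrac12\big(\tfrac45,\tfrac15,0\big)
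+\tfrac12\big(0,\tfrac23,\tfrac13\big)=\tfrac1{30}(12,13,5).
\]
For large $\eta s$ and $MT$, the averaged model predicts class $2$ there with
high probability, although class $1$ is twice as likely. The stationary
estimator computed from the same run obeys Theorem~\ref{thm:rate}.
\end{example}

\begin{remark}[Scope]
Proposition~\ref{prop:identity} uses that each sample is visited once. We do
not cover repeated passes over a fixed local dataset, which is the sampling
model of \cite{sxy}, or features that change during training. The minimax rate
and the speedup in $s$ are proved for the square loss only. For
$\tau_-<\eta s<\tau_+$ we have Theorem~\ref{thm:residual} but no lower bound
on the gap, and Corollary~\ref{cor:minimax} avoids this range by changing
$\eta$ by a constant factor. We do not claim that the number of rounds is
optimal among all protocols.
\end{remark}

\appendix

\section{Proofs in Section~\ref{sec:ce}}\label{app:ce}

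Here $\psi$ is the softmax and $\ell(z,y)=\log\sum_ce^{z_c}-z_y$. The gradient
$\psi(z)-e_y$ has norm at most $\sqrt2$, and the Hessian
$\nabla\psi=\mathrm{diag}(\psi)-\psi\psi^\top$ lies between $0$ and $I$. Hence
\begin{equation}\label{eq:coco}
\langle\psi(z)-\psi(z'),z-z'\rangle\ge|\psi(z)-\psi(z')|^2,
\qquad\hn{z_j-z_0}\le\sqrt2\,\tau\quad(j\le s).
\end{equation}
Start a random client at $z_0=f$, and let $J$ be an independent uniform index
in $\{0,\dots,s-1\}$. Define
\[
\cT f=\E z_s,\qquad
F^f_c=\E[\psi(z_J)\mid y_J=c],\qquad
R(f)=\E\big[a_{y_J}(\psi(z_J)-e_{y_J})\big].
\]
Given $z_J$ and $y_J$, the covariate $x_J$ has law $P_{y_J}$. Also
$y_J\sim\pi$. Therefore
\begin{equation}\label{eq:meanmap}
R(f)=(F^f-I)\rho,\qquad \cT f=f-\tau\int k_x\,R(f)(x)\,dP(x).
\end{equation}

\subsection{Three lemmas}

\begin{lemma}[Dissipation]\label{lem:dissip}
For all $f,f'\in\cH^C$,
\[
\hn{\cT f-\cT f'}^2+\tau\|R(f)-R(f')\|_2^2\le\hn{f-f'}^2.
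\]
\end{lemma}

\begin{proof}
Run the same client from $f$ and from $f'$, and put
$D_j=\psi(z_j)-\psi(z_j')$. By \eqref{eq:coco}, $k(x,x)\le1$ and $\eta\le1$,
\[
\hn{z_{j+1}-z'_{j+1}}^2\le\hn{z_j-z'_j}^2-\eta|D_j(x_j)|^2.
\]
Summing over $j$ and applying Jensen's inequality gives
$\hn{\cT f-\cT f'}^2+\tau\E|D_J(x_J)|^2\le\hn{f-f'}^2$. Since
$\E a_{y_J}(x)=1$ for every $x$, the Cauchy--Schwarz inequality gives
\[
\|R(f)-R(f')\|_2^2=\int\big|\E[a_{y_J}D_J]\big|^2dP
\le\E\int a_{y_J}|D_J|^2dP=\E|D_J(x_J)|^2.\qedhere
\]
\end{proof}

The map $\cT$ need not be a gradient step, and it need not have a fixed point.
However, once the law of the drift is frozen, $R$ is the gradient of a convex
risk. Let $\mathcal V$ be the set of laws of pairs $(y,g)$ with $y\sim\pi$,
$g\in\cH^C$ and $\hn g\le\sqrt2\tau$. For $\nu\in\mathcal V$ and
$w\in L^2(P;\R^C)$, put
\[
\Phi_\nu(w)=\int\E_\nu\big[a_y(x)\,\ell(w(x)+g(x),y)\big]\,dP(x).
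\]
This functional is convex and nonnegative. Its gradient in $L^2(P;\R^C)$ is
$\E_\nu[a_y(\psi(w+g)-e_y)]$, which is $1$-Lipschitz in $w$ because
$\E_\nu a_y=1$. With $\inf\Phi_\nu$ taken over $L^2(P;\R^C)$, define
\[
\omega(\lambda)=\sup_{\nu\in\mathcal V}\ \inf_{h\in\cH^C}
\Big\{2\big(\Phi_\nu(h)-\inf\Phi_\nu\big)+\lambda\hn h^2\Big\}.
\]

\begin{lemma}[Approximate fixed point]\label{lem:anchor}
There is $f^\circ\in\cH^C$ with $\cT f^\circ=(1+1/T)f^\circ$ and
\[
\|R(f^\circ)\|_2^2+\lambda\hn{f^\circ}^2\le\omega(\lambda).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dissip}, $(1+1/T)^{-1}\cT$ is a strict contraction. Let
$f^\circ$ be its fixed point. By \eqref{eq:meanmap},
$\int k_xR(f^\circ)\,dP=-\lambda f^\circ$. Let $\nu$ be the law of
$(y_J,z_J-f^\circ)$ for a client started at $f^\circ$. Then $\nu\in\mathcal V$
and $\nabla\Phi_\nu(f^\circ)=R(f^\circ)$. By convexity, for every $h\in\cH^C$,
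\[
\Phi_\nu(f^\circ)-\Phi_\nu(h)\le\langle R(f^\circ),f^\circ-h\rangle_{L^2(P)}
=-\lambda\hp{f^\circ}{f^\circ-h}
\le\frac\lambda2\big(\hn h^2-\hn{f^\circ}^2\big).
\]
Since the gradient is $1$-Lipschitz,
$\|R(f^\circ)\|_2^2\le2(\Phi_\nu(f^\circ)-\inf\Phi_\nu)$. Combine the two
inequalities and take the infimum over $h$.
\end{proof}

\begin{lemma}[Approximation]\label{lem:omega}
If $\cH$ is dense in $L^2(P)$, then $\omega(\lambda)\to0$ as $\lambda\to0$. In
the Sobolev setting, $\omega(\lambda)\le K'\lambda$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Take a finite $\epsilon$-net, in the supremum norm, of the
ball $\hn g\le\sqrt2\tau$. Rounding $g$ to the net changes $\Phi_\nu(w)$ by at
most $\sqrt2\epsilon$, uniformly in $w$. The conditional laws of the rounded
$g$ given $y$ live on a finite set, so they can be rounded to a finite family
within total variation $\epsilon$. This changes $\Phi_\nu(w)$ by at most
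$4\tau\epsilon$, again uniformly in $w$.

Thus there are $\nu_1,\dots,\nu_m$ such that every $\Phi_\nu$ is uniformly
within $\epsilon'=(\sqrt2+4\tau)\epsilon$ of some $\Phi_{\nu_i}$. By density,
choose $h_i\in\cH^C$ with $\Phi_{\nu_i}(h_i)\le\inf\Phi_{\nu_i}+\epsilon'$.
Then $\omega(\lambda)\le6\epsilon'+\lambda\max_i\hn{h_i}^2$, which proves the
first claim.

In the Sobolev setting, we construct an exact minimizer of $\Phi_\nu$ by
turning the drift on gradually. For $t\in[0,1]$ and $w\in\cH^C$, let
$G_t(w)=\E_\nu[a_y\nabla\psi(w+tg)]$. At each $x$ this symmetric matrix
annihilates $\one$. On $\one^\perp$ it is bounded below by a positive constant
depending only on $C$, $\tau$ and $\|w\|_\infty$, because
$\nabla\psi\succeq(\min_c\psi_c)I$ there. Consider the differential equation
in $\cH^C$
\[
\dot w=-\big(G_t(w)+\one\one^\top\big)^{-1}\,
\E_\nu\big[a_y\nabla\psi(w+tg)\,g\big],\qquad w(0)=\log\rho.
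\]
By \eqref{eq:moser}, $a_c$ and $\log\rho$ have bounded norms. By
\eqref{eq:moser} and the algebra property, the right side is continuous in $t$
and Lipschitz in $w$ on bounded sets. So a local solution exists.

Along the solution, $\one^\top\dot w=0$ and
$\frac d{dt}\E_\nu[a_y\psi(w+tg)]=0$. Hence
\[
\one^\top w=\one^\top\log\rho,\qquad\E_\nu[a_y\psi(w+tg)]=\rho.
\]
Two coordinates of $g(x)$ differ by at most $2\tau$, so $\psi(w)$ is entrywise
within a factor $e^{2\tau}$ of $\rho$. The entries of $\rho$ are bounded below,
so $\|w(t)\|_\infty\le K$. Now apply \eqref{eq:moser} in turn to the two
integrands, to the matrix inverse and to the final product. All supremum norms
involved are bounded, and we get $\hn{\dot w}\le K(1+\hn w)$.

By Gr\"onwall's inequality, the solution exists on $[0,1]$ and
$\hn{w(1)}^2\le K'$, uniformly in $\nu$. Finally,
$\nabla\Phi_\nu(w(1))=\rho-\E_\nu[a_ye_y]=0$. Take $h=w(1)$ in the definition
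of $\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}}

\paragraph{The averaged residual.}
Let $E_t=\E\hn{f_t-f^\circ}^2$ and $W_t=\E\|R(f_{t-1})-R(f^\circ)\|_2^2$. Given
the past, $f_t$ has mean $\cT f_{t-1}$ and, by \eqref{eq:coco}, variance at
most $2\tau^2/M$. Lemma~\ref{lem:dissip} gives
\[
\E\hn{f_t-\cT f^\circ}^2\le E_{t-1}-\tau W_t+2\tau^2/M.
\]
Since $f_t-f^\circ=(f_t-\cT f^\circ)+f^\circ/T$, Young's inequality yields
\[
\frac{E_t}{1+1/T}\le E_{t-1}-\tau W_t+\frac{2\tau^2}M+\frac{\hn{f^\circ}^2}T.
\]
Multiply by $(1+1/T)^{1-t}\in[\frac13,1]$ and sum over $t\le T$. As
$E_0=\hn{f^\circ}^2$, we obtain
$\frac1T\sum_tW_t\le6(\lambda\hn{f^\circ}^2+\tau/M)$. Put
$\tilde F=\frac1T\sum_tF^{f_{t-1}}$. By \eqref{eq:meanmap} and
Lemma~\ref{lem:anchor},
\begin{equation}\label{eq:ceres}
\E\|(\tilde F-I)\rho\|_2^2\le2\|R(f^\circ)\|_2^2+\frac2T\sum_tW_t
\le12\Big(\omega(\lambda)+\frac\tau M\Big).
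\end{equation}

\paragraph{The gap.}
By \eqref{eq:coco}, $\psi(z_j)\ge e^{-2\tau}\psi(z_0)$ entrywise. Each column
of the stochastic matrix $\tilde F(x)$ therefore dominates $e^{-2\tau}$ times
the same probability vector $\frac1T\sum_t\psi(f_{t-1}(x))$. It follows that
$|\tilde Fz|_1\le(1-e^{-2\tau})|z|_1$ whenever $\one^\top z=0$. Using
$\hat F\hat\rho=\hat\rho$, we get
\begin{equation}\label{eq:cegap}
e^{-2\tau}|\hat\rho-\rho|_1\le|(\tilde F-I)(\hat\rho-\rho)|_1
\le\max_c|\tilde F_c-\hat F_c|_1+|(\tilde F-I)\rho|_1.
\end{equation}

\paragraph{Sampling error.}
We have
$\pi_c(\hat F_c-\tilde F_c)=(\hat S_c-\pi_c\tilde F_c)+(\pi_c-\hat\pi_c)\hat F_c$.
At each $x$, the first term is an average of $MT$ martingale differences, one
per client, each with second moment at most one. The second term has second
moment at most $1/(MT)$. So
$\E|\hat F_c(x)-\tilde F_c(x)|^2\le4/(\pi_c^2MT)$. Together with
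\eqref{eq:ceres}, \eqref{eq:cegap} and Lemma~\ref{lem:omega}, this proves the
theorem. \qed

\section{Proofs in Section~\ref{sec:sq}}\label{app:sq}

Throughout this appendix the hypotheses of Theorem~\ref{thm:residual} hold.
Put
\[
h_v=\rho_v-u,\qquad U_v=I-\eta\Sigma_v,\qquad
A_v=\frac1s\sum_{j<s}U_v^j,\qquad B_v=I-U_v^s,\qquad B=\E_vB_v.
\]
For fixed $v$ these operators are functions of $\Sigma_v$, and
\begin{equation}\label{eq:AB}
B_v=\tau\Sigma_vA_v,\qquad0\preceq I-A_v\preceq B_v\preceq I,\qquad
B_v\preceq\tau\Sigma_v.
\end{equation}
In particular $B\preceq\tau\Sigma$. Comparing eigenvalues, for $1\le t\le T$,
\begin{equation}\label{eq:trace}
\Tr\big(I-(I-B)^t\big)\le\sum_\ell\min\{1,t\tau\mu_\ell\}\le\cN(\lambda)\le M/20.
\end{equation}
For a random $z\in\cH^C$, define the operator
$\mom(z)=\sum_c\E[z_c\otimes z_c]$ on $\cH$. Then $\Tr\,\mom(z)=\E\hn z^2$ and
$\hp{k_x}{\mom(z)k_x}=\E|z(x)|^2$. This operator is additive over martingale
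differences, and subtracting a conditional mean from $z$ can only decrease it.

\subsection{Bounds that are uniform in the number of local steps}

\begin{lemma}[One client]\label{lem:local}
Fix $v$ and $z_0=f$, and put $D=\hn f+b$. Then $m_j=\E z_j$ equals
$h_v+U_v^j(f-h_v)$ and satisfies $\hn{m_j}\le D$. Moreover,
\[
\mom(z_j-m_j)\preceq4D^2B_v\quad(j\le s),\qquad
\mom\big(k_{x_j}(\psi(z_j(x_j))-e_{y_j})\big)\preceq8D^2\Sigma_v\quad(j<s),
\]
and $\mom(z_s-f)\preceq5D^2B_v$.
\end{lemma}

\begin{proof}
Given $z_j$, the stochastic gradient in \eqref{eq:local} has mean
$\Sigma_v(z_j-h_v)$. This gives $m_j=U_v^jf+(I-U_v^j)h_v$, and hence
$\hn{m_j}\le D$.

We show by induction that $\mom(z_j-m_j)\preceq4D^2(I-U_v^j)$. This is clear
for $j=0$. If it holds for $j$, then for every fixed $(x,y)$,
\[
\E|\psi(z_j(x))-e_y|^2=|m_j(x)+u-e_y|^2+\E|(z_j-m_j)(x)|^2
\le(D+1)^2+4D^2\le8D^2.
\]
As $(x_j,y_j)$ is independent of $z_j$, the stated bound for the stochastic
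gradient follows. Using $\eta\le1/2$, we conclude that
\begin{align*}
\mom(z_{j+1}-m_{j+1})&\preceq4D^2U_v^2(I-U_v^j)+8\eta^2D^2\Sigma_v\\
&\preceq4D^2\big(U_v(I-U_v^j)+\eta\Sigma_v\big)=4D^2(I-U_v^{j+1}).
\end{align*}
Finally, $m_s-f=-B_v(f-h_v)$, so $\mom(m_s-f)\preceq D^2B_v^2\preceq D^2B_v$.
\end{proof}

By Lemma~\ref{lem:local}, $\E[f_t\mid f_{t-1}]=(I-B)f_{t-1}+\beta$, where
$\beta=\E_v[B_vh_v]$. In infinite dimensions $B$ has no bounded inverse. The
next lemma shows that a fixed point nevertheless exists, with a bound on its
norm that is free of $s$, $\eta$ and $\cQ$.

\begin{lemma}[The biased fixed point]\label{lem:fixed}
There is $f^\circ\in\cH^C$ with $Bf^\circ=\beta$ and $\hn{f^\circ}\le2b^2$.
\end{lemma}

\begin{proof}
For $\epsilon>0$, the model $f^\epsilon=(B+\epsilon I)^{-1}\beta$ minimizes
\[
\E_v\hp{f-h_v}{B_v(f-h_v)}+\epsilon\hn f^2.
\]
The value at $f=0$ is at most $b^2$. Put $g_v=(I-A_v)(f^\epsilon-h_v)$. By
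\eqref{eq:AB}, $(I-A_v)^2\preceq B_v$, so $\E_v\hn{g_v}^2\le b^2$.

Note that $\Sigma_vh=\Sigma(a_vh)$ for every $h\in\cH^C$, and that
$\E_v\Sigma_v=\Sigma$. Thus
\[
-\epsilon f^\epsilon=\E_v[B_v(f^\epsilon-h_v)]
=\tau\,\E_v[\Sigma_v(f^\epsilon-h_v-g_v)]
=\tau\Sigma(f^\epsilon-\phi),\qquad\phi=\E_v[a_v(h_v+g_v)].
\]
Assumption~\ref{ass} gives $\hn\phi\le2b^2$. Hence
$f^\epsilon=(\tau\Sigma+\epsilon I)^{-1}\tau\Sigma\phi$ has norm at most
$2b^2$. Any weak limit point of $f^\epsilon$ as $\epsilon\to0$ has the required
properties.
\end{proof}

\begin{lemma}[Server iterates]\label{lem:server}
$V:=\max_{t\le T}\E(\hn{f_t}+b)^2\le36b^4$.
\end{lemma}

\begin{proof}
The iterates are bounded random variables, so $V<\infty$. By
Lemma~\ref{lem:fixed}, $\E f_t=(I-(I-B)^t)f^\circ$ has norm at most $2b^2$. Let
$\zeta_t=f_t-(I-B)f_{t-1}-\beta$. These are martingale differences. The clients
of round $t$ are independent of one another and of $f_{t-1}$, so
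Lemma~\ref{lem:local} gives $\mom(\zeta_t)\preceq5VB/M$. Since
$f_t-\E f_t=\sum_{i<t}(I-B)^i\zeta_{t-i}$,
\[
\mom(f_t-\E f_t)\preceq\frac{5V}M\sum_{i<t}(I-B)^{2i}B
\preceq\frac{5V}M\big(I-(I-B)^t\big).
\]
By \eqref{eq:trace}, $\E\hn{f_t-\E f_t}^2\le V/4$. Therefore
$\sqrt V\le2b^2+b+\sqrt V/2$.
\end{proof}

Let $\bar f=\frac1T\sum_{t=1}^Tf_{t-1}$. By Jensen's inequality,
$\E(\hn{\bar f}+b)^2\le V$. Define
\begin{equation}\label{eq:Stilde}
\tilde S_c=\E_v\big[v_c\big(\rho_v+A_v(\bar f-h_v)\big)\big].
\end{equation}

\begin{lemma}[Class averages]\label{lem:class}
For a constant $K$ depending only on $b$,
\[
\E\hn{\tilde S_c}^2\le K,\qquad\E\hn{\hat S_c-\tilde S_c}^2\le K,\qquad
\E\|\hat S_c-\tilde S_c\|_2^2\le\frac K{MT}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\hn{\tilde S_c}\le\hn{\bar f}+3b$. Next,
$\hat S_c$ is the average over the $MT$ clients of
$\frac1s\sum_j\one\{y_j=c\}\psi(z_j)$. Given $v$ and $z_0$, the label $y_j$ is
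independent of $z_j$. So for a client of round $t$, this quantity has
conditional mean $\E_v[v_c(\rho_v+A_v(f_{t-1}-h_v))]$ given the past. Hence
$\hat S_c-\tilde S_c$ is an average of $MT$ martingale differences.

By Lemma~\ref{lem:local}, their second moments in $\cH^C$ are at most
$\max_j\E\hn{\psi(z_j)}^2\le4V(1+\Tr B)$. Their second moments at a fixed point
$x$ are at most $\max_j\E|\psi(z_j(x))|^2\le8V$. It remains to use
$\Tr B\le M/20$ from \eqref{eq:trace}, and Lemma~\ref{lem:server}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:residual}}

Since $r=\sum_ca_c(\hat S_c-\hat\pi_ce_c)$, Assumption~\ref{ass} and
Lemma~\ref{lem:class} give $r\in\cH^C$ and $\E\hn r^2\le K$. Let
$\chi=\frac1N\sum_n\chi_n$. Each $\chi_n$ is a stochastic gradient minus a
conditional mean, and a client's $v$ is independent of its starting model.
Lemma~\ref{lem:local} therefore gives $\mom(\chi)\preceq8V\Sigma/N$.

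Proposition~\ref{prop:identity} now reads
$(\Sigma+\lambda I)r=\lambda r-\lambda f_T-\chi$. Hence
\begin{align*}
\|r\|_2^2\le\hp r{(\Sigma+\lambda I)r}
&=\hn{(\Sigma+\lambda I)^{-1/2}(\lambda r-\lambda f_T-\chi)}^2\\
&\le3\lambda\hn r^2+3\lambda\hn{f_T}^2+3\hn{(\Sigma+\lambda I)^{-1/2}\chi}^2.
\end{align*}
The first two terms have expectation at most $K\lambda$, by the bound on $r$
above and Lemma~\ref{lem:server}. For the third,
\[
\E\hn{(\Sigma+\lambda I)^{-1/2}\chi}^2
\le\frac{8V}N\sum_\ell\frac{\mu_\ell}{\mu_\ell+\lambda}
\le\frac{8V\cN(\lambda)}N\le\frac{8V}{20\,sT}\le V\lambda.
\]
This proves the first claim. The second follows from \eqref{eq:gap} and
$a_{\hat\pi}\ge1/b$. \qed

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:minimax}}

Let $F^0(x)$ be the matrix all of whose columns equal $u+\bar f(x)$, and recall
$F^*$ from \eqref{eq:gibbs}.

\begin{lemma}\label{lem:matrix}
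For all $\epsilon,\delta>0$ there are positive $\tau_-,\tau_+,m_0$, depending
only on $\epsilon,\delta,b,\pi,k,P$, such that the following holds with
probability at least $1-\delta$ when $MT\ge m_0$. We have
$|\hat\pi-\pi|\le\epsilon$, and
\[
\sup_x\|\hat F(x)-F^0(x)\|_{\rm op}\le\epsilon\ \text{ if }\tau\le\tau_-,
\qquad
\sup_x\|\hat F(x)-F^*(x)\|_{\rm op}\le\epsilon\ \text{ if }\tau\ge\tau_+.
\]
\end{lemma}

\begin{proof}
For every $\epsilon'>0$ there is $K_{\epsilon'}$ such that
\begin{equation}\label{eq:ehrling}
\|g\|_\infty\le\epsilon'\hn g+K_{\epsilon'}\|g\|_2
\qquad\text{for all }g\in\cH^C.
\end{equation}
This is Ehrling's lemma. If it failed, there would be $g_n$ with
$1=\|g_n\|_\infty>\epsilon'\hn{g_n}+n\|g_n\|_2$. A subsequence would converge
uniformly to a continuous $g$ with $\|g\|_\infty=1$ and $\|g\|_2=0$,
contradicting the full support of $P$.

By \eqref{eq:ehrling} and Lemma~\ref{lem:class},
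$\E\|\hat S_c-\tilde S_c\|_\infty^2\to0$ as $MT\to\infty$, uniformly in the
other parameters. By \eqref{eq:Stilde} and \eqref{eq:AB},
\[
\hn{\tilde S_c-\pi_cF^0_c}=\hn{\E_v[v_c(I-A_v)(\bar f-h_v)]}
\le\tau(\hn{\bar f}+b).
\]
So $\E\|\tilde S_c-\pi_cF_c^0\|_\infty^2\le V\tau^2$.

Similarly, $\tilde S_c-\pi_cF^*_c=\E_v[v_cA_v(\bar f-h_v)]$ has norm at most
$\hn{\bar f}+b$ in $\cH^C$. Since $\Sigma\preceq b\Sigma_v$ and
$\Sigma_vA_v^2\preceq I/\tau$,
\[
\|\tilde S_c-\pi_cF^*_c\|_2^2
\le b\,\E_v\hp{\bar f-h_v}{\Sigma_vA_v^2(\bar f-h_v)}
\le\frac b\tau(\hn{\bar f}+b)^2.
\]
By \eqref{eq:ehrling}, $\E\|\tilde S_c-\pi_cF_c^*\|_\infty^2\to0$ as
$\tau\to\infty$, again uniformly.

Finally, $\E|\hat\pi-\pi|^2\le1/(MT)$, the matrix $F^*$ is bounded, and
$\E\|F^0_c\|_\infty^2\le V$. The claim follows from
$\hat F_c=\hat S_c/\hat\pi_c$ and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
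The matrix $F^0(x)$ annihilates $\one^\perp$, so $\gamma(F^0(x))=1$. The matrix
$F^*(x)$ is column-stochastic, and its entries satisfy
\[
F^*_{c'c}(x)=\frac1{\pi_c}\E_v\Big[v_cv_{c'}\frac{a_{c'}(x)}{a_v(x)}\Big]
\ge\frac{\E[v_cv_{c'}]}{b^2}.
\]
The column-stochastic matrices obeying these lower bounds form a compact set.
If $\cQ$ is connected, each of them is irreducible. Its fixed vectors are then
multiples of one positive vector, so its gap is positive. By compactness, these
gaps are at least some $\gamma_0\in(0,1]$ that depends only on $b$ and $\cQ$.
If $\cQ$ is not connected, only regime (a) is claimed, and we set $\gamma_0=1$.

Apply Lemma~\ref{lem:matrix} with failure probability $\delta/2$ and
$\epsilon=\min\{\gamma_0/4,\min_c\pi_c/2\}$, and apply Markov's inequality to
Theorem~\ref{thm:residual}. In either regime, with probability at least
$1-\delta$, the conclusion of Lemma~\ref{lem:matrix} holds together with
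\begin{equation}\label{eq:good}
\inf_x\gamma(\hat F(x))\ge\gamma_0/2,\qquad
\hat\pi_c\ge\pi_c/2\ \text{ for all }c,\qquad
\|r\|_2^2\le K\lambda/\delta.
\end{equation}
The theorem now follows from \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The functions $a_c$ and $\rho_v$ are smooth functions of the ratios
$p_c/p_1\in[L^{-2},L^2]$, with derivatives bounded uniformly in $v$. By
\eqref{eq:moser} and the algebra property, Assumption~\ref{ass} holds with $b$
depending only on $k,L,C$. The constants of Theorem~\ref{thm:rate} depend on
$P$ only through \eqref{eq:ehrling}, which holds uniformly over densities
bounded below by $1/L$.

Take $\eta=1/2$ if $s\ge2\tau_+$, and $\eta=\min\{1/2,\tau_-/(2\tau_+)\}$
otherwise. Then regime (b) or (a) applies, respectively. Since
$1/\varepsilon\le sT\le2/\varepsilon$, we have
$\varepsilon\le\lambda\le\varepsilon/\eta$. Hence
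$M=\lceil\max\{20\,\cN(\varepsilon),m_0\}\rceil=O(\varepsilon^{-d/(2\alpha)})$
is admissible, and the error is $O(\varepsilon)$. Finally,
$N=MsT=O(\varepsilon^{-1-d/(2\alpha)})$, that is,
$\varepsilon=O(N^{-2\alpha/(2\alpha+d)})$.
\end{proof}

\section{Proofs in Section~\ref{sec:avg}}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
The balanced error is minimized by predicting class $1$ where $a_1>a_2$. Let
$\mathcal W$ be the set on which $\hat\varphi$ disagrees with this rule. Then
\begin{equation}\label{eq:exc}
\Exc(\hat\varphi)=\frac12\int_{\mathcal W}|a_1-a_2|\,dP,
\qquad\text{and}\qquad
a_v(\rho_{v,1}-v_1)=v_1v_2(a_1-a_2)\ \text{ for }v\in\Delta.
\end{equation}

(i) Here $\theta>0$ and $\hat F\hat\rho=\hat\rho$. By \eqref{eq:binary} with
$p=\hat\rho(x)$, the classifier predicts class $1$ if and only if
$\hat\rho_1>\hat\pi_1$. On $\mathcal W$ we therefore have
\[
\pi_1\pi_2|a_1-a_2|=|\rho_1-\pi_1|\le|\hat\rho_1-\rho_1|+|\hat\pi_1-\pi_1|.
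\]
Thus $\Exc(\hat\varphi)\le(\|\hat\rho-\rho\|_2+|\hat\pi-\pi|)/(2\pi_1\pi_2)$,
and Theorem~\ref{thm:ce} applies.

(ii) Work on the event in the proof of Theorem~\ref{thm:rate}. The off-diagonal
entries of $F^0$ sum to $1$. In regime (b), those of $F^*$ are nonnegative and
sum to $\gamma(F^*)\ge\gamma_0$. Hence $\theta\ge\gamma_0/2$ everywhere. By
\eqref{eq:binary} with $p=\rho_{\hat\pi}(x)$, together with
\eqref{eq:identity} and \eqref{eq:exc},
\[
a_{\hat\pi}(\bar q_1-\hat\pi_1)=\theta\,\hat\pi_1\hat\pi_2(a_1-a_2)+r_1.
\]
So $\theta\hat\pi_1\hat\pi_2|a_1-a_2|\le|r_1|$ on $\mathcal W$. By
\eqref{eq:good},
\[
\Exc(\hat\varphi)\le\frac{4\|r\|_2}{\gamma_0\pi_1\pi_2}\le K\sqrt\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We have $\bar q=\hat F\hat\pi$ and
$F^*\pi=\sum_c\E_v[v_c\rho_v]=\E_v\rho_v$. Apply Lemma~\ref{lem:matrix}.
\end{proof}

\end{document}
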